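\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,bm,fullpage}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\DRCR}{\mathrm{DRCR}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\renewcommand{\epsilon}{\varepsilon}
\newtheorem{thm}{Theorem}
\newtheorem{dfn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\title{The critical accuracy of a prediction can be any semicomputable number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How accurate must a prediction be before an online algorithm can profit from it?
Yoshinaga and Kawase call this threshold the critical accuracy, with performance measured by the distributionally-robust competitive ratio (DRCR).
They compute it for ski rental by linear programming and ask whether the approach extends to other problems.
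We study ski rental with purchase cost $2$, a bounded number of simultaneous skiers, and predictions given by finite automata.
Linear programs still approximate the optimal DRCR to any precision, but the critical accuracy obeys a sharp dichotomy.
It is computable when the predicted instances have at most two skiers at a time.
With three, no algorithm can distinguish a prediction that is useless even when always correct from one that helps when correct with probability $1\%$.
We then determine all possible answers.
When one further prediction is known to hold, the critical accuracies are exactly the lower semicomputable numbers in $[0,1]$, which include Chaitin's $\Omega$.
More generally, the sets of accuracies at which a hierarchy of predictions is useless are exactly the convex, monotone, effectively closed sets.
\end{abstract}

\section{Introduction}
The framework of algorithms with predictions~\cite{LV21,PSK18} seeks to improve on worst-case guarantees by using a forecast of the input.
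Suppose the forecast states that the instance lies in a subset $\Theta$ of the instance set $\I$.
An algorithm is commonly evaluated by its competitive ratio on $\Theta$ (consistency) and on $\I$ (robustness).
Neither number says how often the forecast has to be right in order to be worth using.
Sun et al.~\cite{SHCHWB24} introduced a measure in which this question can be asked.

\begin{dfn}[Distributionally-robust competitive ratio~\cite{SHCHWB24}]
Let $\mathcal D_{\Theta,\delta}$ be the set of distributions $d$ on $\I$ with $d(\Theta)\ge1-\delta$.
For a randomized algorithm $A$ with expected cost $\ALG(I)$,
\[
\DRCR_{\Theta,\delta}(A)=\sup_{d\in\mathcal D_{\Theta,\delta}}\E_{I\sim d}\left[\frac{\ALG(I)}{\OPT(I)}\right].
\]
\end{dfn}

Yoshinaga and Kawase~\cite{YK26} showed that the optimal DRCR is concave and non-decreasing in $\delta$, and extended this to hierarchies of nested predictions.
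For ski rental they observed that the optimal DRCR can reach the prediction-free ratio before $\delta$ reaches $1$, so that a prediction of positive accuracy can be worthless.
They call the least such $\delta$ the \emph{critical accuracy} $\delta^*$.
A predictor is then of use precisely when its accuracy exceeds $1-\delta^*$.
They compute $\delta^*$ by a linear program (LP), and for a hierarchy they describe the corresponding set of accuracies by linear inequalities.
Their first open question is whether this approach extends to other problems whose optimal algorithms can be found by linear programming.

If one finite LP describes the whole problem, their duality argument carries over.
Most online problems, however, have inputs of unbounded length, and linear programming solves them through a convergent sequence of finite LPs.
We settle the question for a minimal problem of this kind, a shop that faces the ski rental problem with purchase cost $2$ for each of its customers.
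The shop has $k$ lockers, so at most $k$ customers are present at once.
Without predictions the problem is trivial, and its competitive ratio is $4/3$.
The predicted sets are regular languages.

\subsection{Our results}
In Section~\ref{sec:structure}, we show that finite LPs approximate the optimal DRCR with an explicit error bound (Theorem~\ref{thm:approx}).
We also characterize useless predictions through random inputs on which every rent-or-buy decision is a fair bet (Theorem~\ref{thm:fair}).
Section~\ref{sec:programs} gives the tools for forcing such inputs to carry out computations.

In Section~\ref{sec:dichotomy}, we find the exact point at which the LP approach stops working.
The \emph{width} of a prediction is the largest number of skiers simultaneously present in a predicted instance.
For width at most two, $\delta^*$ can be computed to any precision (Theorem~\ref{thm:two}).
For width three and any fixed $\epsilon>0$, it is undecidable whether $\delta^*=0$ or $\delta^*>1-\epsilon$ (Theorem~\ref{thm:three}).
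Thus no algorithm, however slow, approximates $\delta^*$ with a smaller worst-case error than the constant answer $1/2$.

In Section~\ref{sec:universal}, we prove our main result (Theorem~\ref{thm:main}), a converse to the structural results of~\cite{YK26}.
Consider $n$ hierarchical predictions inside one prediction that is certain.
The set of accuracy parameters at which they are useless is convex and upward closed by~\cite{YK26}, and its complement can be enumerated by Theorem~\ref{thm:approx}.
We show that every set with these three properties occurs, with a number of lockers that depends only on $n$.
In particular, there is one fixed pair of finite automata whose critical accuracy is an uncomputable number, although their optimal DRCR is a computable function of $\delta$.

\subsection{Related work}
The DRCR is related to the diffuse adversary of Koutsoupias and Papadimitriou~\cite{KP00}.
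Optimal randomized ski rental is due to Karlin et al.~\cite{KMMO94}.
Finite-state restrictions on inputs appear in the access graph model of paging~\cite{BIRS95} and in the automata-theoretic treatment of online algorithms~\cite{AKL10}.
Lund and Reingold~\cite{LR94} designed randomized online algorithms by linear programming.
G\"unther et al.~\cite{GMMW13} and M\"omke~\cite{M13} approximate optimal competitive ratios, and Theorem~\ref{thm:approx} adapts M\"omke's resetting argument.

Constraints on conditional probabilities are a known source of undecidability in verification~\cite{BBFK06,BBGR22,CK24}.
The closest technique is that of Chodil and Ku\v{c}era~\cite{CK24}.
They encode counter values as extreme points of a convex set, so that averaging cannot corrupt them, and Lemma~\ref{lem:rigid} uses this idea.
In those works a logical formula prescribes the probabilities.
A prediction only restricts the support of the input, so here the constraints must come from the costs of ski rental, and these costs also reweight the distribution.
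We use the counter encoding of Minsky~\cite{M67} and the stack encoding of Siegelmann and Sontag~\cite{SS95}.
The form of our main theorem is inspired by the characterization of entropies of multidimensional shifts of finite type by Hochman and Meyerovitch~\cite{HM10}.
We know of no earlier result on computing the critical accuracy beyond the LP of~\cite{YK26}.

\section{Preliminaries}
Write $[n]=\{1,\dots,n\}$ and $H_n=\{\bm\delta\in\mathbb R^n\mid 1\ge\delta_1\ge\dots\ge\delta_n\ge0\}$.
A \emph{hierarchical prediction profile} consists of nonempty sets $\Theta_1\subseteq\dots\subseteq\Theta_n\subseteq\I$ and a vector $\bm\delta\in H_n$.
Its DRCR is taken over the set $\mathcal D_{\bm\Theta,\bm\delta}$ of distributions with $d(\Theta_i)\ge1-\delta_i$ for all $i$.
Put $\Theta_{n+1}=\I$, $\delta_0=1$, $\delta_{n+1}=0$, and $c_i(A)=\sup_{I\in\Theta_i}\ALG(I)/\OPT(I)$.
By~\cite[Theorem~3]{YK26},
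\begin{equation}\label{eq:combination}
\DRCR_{\bm\Theta,\bm\delta}(A)=\sum_{i=1}^{n+1}(\delta_{i-1}-\delta_i)\,c_i(A).
\end{equation}
Hence the infimum over all algorithms, denoted $\DRCR^*_{\bm\Theta}(\bm\delta)$, is concave and non-decreasing.

\begin{dfn}[Ski rental with $k$ lockers]
An instance is a nonempty word over $\{o_j,+_j,-_j\mid j\in[k]\}$ in which, for each $j$, the letters with index $j$ form a word in $(o_j\{+_j,-_j\})^*$.
The letters are revealed online.
At $o_j$ a skier arrives and takes locker $j$, and the algorithm either rents skis at cost $1$ or buys them at cost $2$.
The next letter with index $j$ frees the locker and reveals the skier's \emph{sign}.
Sign $-1$ means that the skier quits.
Sign $+1$ means that the skier stays for the season, in which case an algorithm that rented must now buy at cost $2$.
\end{dfn}

A skier is \emph{pending} between these two letters.
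The width of a set of instances is the largest number of skiers pending after a prefix of one of its members.
Regular sets are given by deterministic finite automata.

A skier of sign $\sigma$ contributes $(3+\sigma)/2$ to $\OPT$, so $|I|/2\le\OPT(I)\le|I|$.
We identify a skier with the prefix $u\preceq I$ that ends with the skier's arrival, and write $\sigma_u(I)$ for the sign.
If the algorithm buys at $u$ with probability $1/3+z_u$, then it pays $4/3+z_u$ in expectation when the skier quits and $8/3-z_u$ when the skier stays.
Algorithms therefore correspond to vectors $z$ with entries in $[-1/3,2/3]$, and
\begin{equation}\label{eq:bet}
\ALG(I)=\frac43\OPT(I)-\sum_{u\preceq I}z_u\,\sigma_u(I).
\end{equation}
We think of $z_u$ as a bet on the sign.
The choice $z=0$ has ratio $4/3$ on every instance, and the instances $o_1{+_1}$ and $o_1{-_1}$ show that this robustness is optimal.
All ratios lie in $[1,2]$, so by~\eqref{eq:combination} the optimal DRCR is $1$-Lipschitz in the maximum norm.

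Let $\Lambda\supseteq\Theta_n$ be a further prediction that is certain; $\Lambda=\I$ means that there is none.
The \emph{critical region} is
\[
\mathcal C(\bm\Theta,\Lambda)=\{\bm\delta\in H_n\mid \DRCR^*_{(\bm\Theta,\Lambda)}(\bm\delta,0)=4/3\}.
\]
For $n=1$, a nonempty critical region is an interval $[\delta^*,1]$, and $\delta^*$ is the critical accuracy.

A real number is \emph{lower semicomputable} if it is the limit of a computable non-decreasing sequence of rationals.
A subset of $\mathbb R^n$ is \emph{effectively closed} if its complement is the union of a computably enumerable family of open balls with rational centers and radii.

\section{Structures of the optimal DRCR}\label{sec:structure}

\subsection{Approximation by finite LPs}
Restricting~\eqref{eq:combination} and~\eqref{eq:bet} to instances of length at most $T$ gives the finite LP
\begin{align*}
V_T(\bm\delta)=\min\quad&\textstyle\sum_{i=1}^{n+1}(\delta_{i-1}-\delta_i)\,c_i\\
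\text{s.t.}\quad&\textstyle\frac43\OPT(I)-\sum_{u\preceq I}z_u\sigma_u(I)\le c_i\OPT(I)&&(i\in[n+1],\ I\in\Theta_i,\ |I|\le T),\\
&-1/3\le z_u\le2/3,\quad 1\le c_i\le2.
\end{align*}

\begin{thm}\label{thm:approx}
Let $Q$ be the state set of the product of automata for $\Theta_1,\dots,\Theta_n$ and $\I$.
For every $T\ge1$,
\[
0\le\DRCR^*_{\bm\Theta}(\bm\delta)-V_{T+2|Q|}(\bm\delta)\le 44|Q|/T.
\]
\end{thm}
The proof is in Appendix~\ref{app:approx}.

\subsection{Fair processes}
A \emph{process} is a distribution $\mu$ on instances with finite expected length.
It is \emph{fair} if $\E_\mu[\sigma_u\mid u\preceq I]=0$ for every skier $u$ that arrives with positive probability.
Since the DRCR is an expected ratio, the distribution that matters is the reweighting
\[
\hat\mu(I)=\mu(I)\OPT(I)/\E_\mu[\OPT].
\]
For any distribution $d$, put
\[
e_d(u)=\sum_{I\succeq u}\frac{d(I)\,\sigma_u(I)}{\OPT(I)},\qquad U(d)=\sum_u|e_d(u)|\le1.
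\]
Then $U(d)=0$ if and only if $d=\hat\mu$ for a fair process $\mu$.

\begin{lemma}\label{lem:dual}
$\DRCR^*_{\bm\Theta}(\bm\delta)=4/3$ if and only if $\inf\{U(d)\mid d\in\mathcal D_{\bm\Theta,\bm\delta}\}=0$.
\end{lemma}
\begin{proof}
By~\eqref{eq:bet}, the expected ratio is $4/3-\sum_uz_ue_d(u)$.
This is affine and continuous in $z$ for the product topology, in which the set of algorithms is compact and convex.
It is also affine and $\ell_1$-continuous in $d$.
Sion's minimax theorem~\cite{S58} lets us exchange $\inf_z$ and $\sup_d$.
For fixed $d$, the minimum over $z$ lies between $4/3-2U(d)/3$ and $4/3-U(d)/3$.
\end{proof}

The infimum need not be attained, because a bounded amount of unfairness is negligible on long instances.
The next definition isolates this effect.

\begin{dfn}
A \emph{$T$-window} of $\Theta$ consists of a fixed word $w$, a random word $v$ of length $T$, and random signs for the skiers pending after $wv$.
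We require that $wv$ is always a prefix of a member of $\Theta$, and that each skier arriving in $v$ has expected sign zero given the letters up to that arrival.
The set $\Theta$ is \emph{persistent} if it has a $T$-window for every $T$, and \emph{transient} otherwise.
\end{dfn}
Note that truncating a window, while keeping the signs, gives a shorter window.

\begin{thm}\label{thm:fair}
Let $\Theta_1,\dots,\Theta_n$ be regular.
\begin{enumerate}
\item[(a)] If $\Theta_1$ is persistent, then $\DRCR^*_{\bm\Theta}(\bm\delta)=4/3$ for all $\bm\delta$.
\item[(b)] If $\Theta_n$ is transient and $\delta_n<1$, then $\DRCR^*_{\bm\Theta}(\bm\delta)=4/3$ if and only if $\hat\mu\in\mathcal D_{\bm\Theta,\bm\delta}$ for some fair process $\mu$.
\end{enumerate}
\end{thm}
\begin{proof}
(a) Let $Q$ be as in Theorem~\ref{thm:approx} and take a $T$-window of $\Theta_1$.
Replacing $w$ by a shortest word that reaches the same state, we may assume $|w|\le|Q|$.
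Complete $wv$ to a member $wvw'$ of $\Theta_1$ with $|w'|\le|Q|$, and let $\mu$ be its law.
Consider $\sum_u|\E_\mu[\sigma_u\mathbf 1_{u\preceq I}]|$.
Skiers arriving in $w$ or $w'$ contribute at most $2|Q|$.
At most $|Q|$ skiers of $v$ have their signs changed by $w'$, which contributes at most another $2|Q|$.
As $\OPT\ge T/2$, we get $U(\hat\mu)\le8|Q|/T$, and Lemma~\ref{lem:dual} applies.

(b) The ``if'' direction follows from Lemma~\ref{lem:dual}.
For the converse, fix $T$ such that $\Theta_n$ has no $T$-window.
Call a word \emph{alive} if it is a prefix of a member of $\Theta_n$.
Fix an alive $w$.
To each alive $wv$ with $|v|=T$, and each assignment of signs to its pending skiers, associate the vector that has entry $\sigma_u$ at each skier $u$ arriving in $v$ and is zero elsewhere.
A convex combination of these finitely many vectors that equals zero would be a window.
By separation, there are thus bets in $[-1,1]$ that gain at least some $\eta>0$ on every alive $wv$, whatever the signs of the pending skiers.
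The bets can be chosen to depend on $w$ only through its state, so one $\eta$ works for all $w$.

Fix $t\ge1$.
Use these bets on consecutive blocks of $T$ letters after position $t$, and bet zero once the input is not alive.
Let $\ell(I)$ be the length of the longest alive prefix of $I$.
The total gain $g(I)$ is zero if $\ell(I)\le t$.
Otherwise $g(I)\ge\eta(\ell(I)-t)/T-\eta-T$ and $\OPT(I)\ge t/2$.
Since $\ell(I)=|I|\ge\OPT(I)$ on $\Theta_n$, every distribution $d$ satisfies
\begin{equation}\label{eq:tight}
U(d)\ge\E_d\left[\frac{g(I)}{\OPT(I)}\right]\ge\frac{\eta}{2T}\,d\bigl(\{I\in\Theta_n\mid |I|\ge2t\}\bigr)-\frac{2(\eta+T)}t.
\end{equation}

Suppose that the optimal DRCR is $4/3$, and take $d_j\in\mathcal D_{\bm\Theta,\bm\delta}$ with $U(d_j)\to0$.
Along a subsequence, $d_j$ converges pointwise to a measure $d$ of mass at most $1$.
By~\eqref{eq:tight}, no mass escapes to infinity inside $\Theta_n$, so $d(\Theta_i)\ge1-\delta_i$ for all $i\in[n]$.
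In particular $d\ne0$.
Instances longer than $t$ contribute at most $2/t$ to $e_{d_j}(u)$, so $e_d(u)=\lim_je_{d_j}(u)=0$ for every $u$.
Normalizing $d$ gives a member of $\mathcal D_{\bm\Theta,\bm\delta}$ with $U=0$.
\end{proof}

\section{Simulating programs by fair processes}\label{sec:programs}
The \emph{mean} of a pending skier after a prefix is the expected sign given that prefix.
We will store the registers of a program in such means.
The difficulty is that when the input branches, the means are preserved only on average.
We overcome it by storing $x^2$ together with $x$ and enforcing one inequality between the two.

\subsection{Programs and lifted runs}
A \emph{program} has registers $x\in\mathbb R^m$ and finitely many instructions of four types.
\begin{itemize}
\item A \emph{choice} continues at one instruction from a finite list, which may be empty.
\item A \emph{fork} continues at both of two instructions.
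\item An \emph{assignment} replaces each $x_i$ by $\alpha_ix_i+\beta_i$, for rationals $\alpha_i>0$ and $\beta_i$, and continues at a given instruction. It may have a \emph{guard}, a closed rational box in which the old value must lie.
\item A \emph{stop} requires $x=(1,\dots,1)$ and ends its branch.
\end{itemize}
A \emph{run} is a finite or infinite execution tree that obeys these rules and has bounded register values.
In particular, a run never reaches an empty choice.

A \emph{lifted run} is a tree whose nodes carry an instruction and a point $(x,y)$ from a bounded subset of $\mathbb R^{2m}$, subject to the following rules.
A choice node has finitely many children, at listed instructions, and its point is a convex combination of theirs with positive weights.
The point of a fork is the midpoint of the points of its two children.
At an assignment, $x$ satisfies the guard and the child carries
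\[
\varphi(x,y)=\bigl((\alpha_ix_i+\beta_i)_i,\ (\alpha_i^2y_i+2\alpha_i\beta_ix_i+\beta_i^2)_i\bigr).
\]
At a stop, all coordinates equal $1$.

A program is \emph{audited} if every cycle of instructions contains an assignment and there is a set $\mathcal A$ of instructions, closed under successors, with two properties.
First, all slopes $\alpha_i$ in $\mathcal A$ are at least $2$.
Second, every other assignment has slopes at least $1/4$ and is followed by five consecutive forks, each with its side branch in $\mathcal A$.

\begin{lemma}\label{lem:rigid}
Consider a lifted run of an audited program whose root satisfies $y_i=x_i^2$ for all $i$.
Then every node satisfies these equations, and the children of a choice or a fork carry the point of their parent.
Consequently, keeping any one child at each choice gives a run.
\end{lemma}
\begin{proof}
Fix $i$ and let $f=x_i^2-y_i$.
This function is convex and is bounded on the tree.
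It vanishes at stops, and an assignment multiplies it by $\alpha_i^2$.
Suppose $f>0$ at some node, and descend by always moving to a child with the largest $f$.
By convexity, $f$ does not decrease at choices and forks.
So $f$ stays positive, and the path is infinite and meets infinitely many assignments.

If the node is in $\mathcal A$, each of these multiplies $f$ by at least $4$, contradicting boundedness.
Thus $f\le0$ in $\mathcal A$.
If the node is outside $\mathcal A$, the path therefore avoids $\mathcal A$, and $f$ at least doubles at each fork with a branch in $\mathcal A$.
An assignment and its five forks then multiply $f$ by at least $2^5/16=2$, again a contradiction.

Hence $f\le0$ everywhere.
If $f=0$ at a choice or a fork, Jensen's inequality must hold with equality.
All children then have $f=0$ and the same $x_i$ as their parent.
Induction from the root finishes the proof.
\end{proof}

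\subsection{Gadgets}
We describe automata by the letters they allow.
An automaton remembers the roles and lockers of the pending skiers.
Unless stated otherwise, an arriving skier takes the first vacant locker.
\begin{itemize}
\item A \emph{coin} is a skier whose sign is revealed immediately after arrival. Both signs are allowed. In a fair process a coin is unbiased given the past.
\item A \emph{signal} is a coin that may take either of two vacant lockers. The automaton branches on the locker and ignores the sign. Fairness does not restrict the choice of locker.
\item To \emph{settle} a pending skier with rational mean $a\in[-1,1]$, toss coins until the first $-$. If this is toss $j$, the skier must have sign $+1$ exactly when the $j$th binary digit of $(1+a)/2$ is $1$. The digits are eventually periodic, so finitely many states suffice. In a fair process the skier has mean $a$, and two coins are used in expectation.
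\end{itemize}

To construct a fair process, we specify branching probabilities together with an intended mean in $[-1,1]$ for each pending skier.
The intended mean is a martingale that starts at zero and ends at the skier's sign.
If the expected length is finite, bounded convergence shows that the intended means are the true ones, so the process is fair.
To prove transience, we use the following criterion.

\begin{lemma}\label{lem:marked}
Suppose that some arrival transitions of an automaton are marked, that every cycle through states on accepting paths contains a marked transition, and that boundedly many marked skiers quit in any accepted word.
Then the accepted set is transient.
\end{lemma}
\begin{proof}
In a $T$-window, the sum of the signs of the marked skiers arriving in $v$ has expectation zero.
There are $\Omega(T)$ such skiers.
At most $k$ of them are pending at the end, and only $O(1)$ of the others have sign $-1$.
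For large $T$ the sum is always positive, a contradiction.
\end{proof}

\section{Application: Computing the critical accuracy}\label{sec:dichotomy}
In this section there is a single regular prediction $\Theta$, and $\Lambda=\I$.

\subsection{Predictions of width two}
\begin{lemma}\label{lem:transient}
If $\Theta$ is persistent, then $\delta^*=0$.
If $\Theta$ is transient, then
\begin{equation}\label{eq:critical}
1-\delta^*=\sup\{\hat\mu(\Theta)\mid\mu\text{ is a fair process}\},
\end{equation}
and $\delta^*$ can be computed to any precision from the automaton.
\end{lemma}
\begin{proof}
The first claim and~\eqref{eq:critical} follow from Theorem~\ref{thm:fair}.
Theorem~\ref{thm:approx} lets us enumerate the rationals $\delta\in[0,1]$ with $\DRCR^*_\Theta(\delta)<4/3$, which approximates $\delta^*$ from below.

For the other side, consider the finite LP that maximizes $d(\Theta)$ over distributions on instances of length at most $2t$, subject to $e_d(u)=0$ for all $u$.
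By~\eqref{eq:critical}, its value is at most $1-\delta^*$.
Given a fair process $\mu$, delete both letters of every skier who arrives after position $t$.
The resulting process $\mu_t$ is fair and has length at most $2t$.
The deletion does not increase $\OPT$ and leaves instances of length at most $t$ unchanged.
Thus $\hat\mu_t(\Theta)\ge\hat\mu(\{I\in\Theta\mid|I|\le t\})$, and the LP values converge to $1-\delta^*$.
We run both procedures until their bounds are close enough.
\end{proof}

\begin{thm}\label{thm:two}
There is an algorithm that, given $k$, a regular prediction of width at most two, and a rational $\epsilon>0$, computes $\delta^*$ within $\epsilon$.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:transient}, it suffices to decide persistence.
Keep only the states that lie on accepting paths.
Each such state $q$ determines the set $J(q)$ of occupied lockers, since this set can be read off from any accepted continuation.
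Let $K_T(q)\subseteq[-1,1]^{J(q)}$ be the set of vectors of expected signs of these pending skiers, over all $T$-windows that start in $q$.
Then $K_0(q)$ is the whole cube.
Conditioning on the first letter gives $K_{T+1}=\Phi(K_T)$, where $\Phi(K)(q)$ is the convex hull of the following sets, one for each transition $q\to q'$:
\[
\{\pm1\}\times K(q')\quad\text{for the letter }\pm_j,\qquad\quad
\{a\mid(0,a)\in K(q')\}\quad\text{for the letter }o_j.
\]
Here the coordinate of locker $j$ is written first.

The map $\Phi$ is monotone, so the compact convex sets $K_T(q)$ decrease with $T$.
By compactness, their intersections $K_\infty(q)$ satisfy $K_\infty=\Phi(K_\infty)$, and $\Theta$ is persistent if and only if some $K_\infty(q)$ is nonempty.
Moreover, every family $K\subseteq K_0$ with $K\subseteq\Phi(K)$ is contained in $K_\infty$.

If $|J(q)|\le1$, then $K_\infty(q)$ is the convex hull of at most two points.
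If $|J(q)|=2$, no arrival is allowed, so $q$ has at most four transitions, all to states with one pending skier.
Then $K_\infty(q)$ is the convex hull of at most eight points.
Therefore $\Theta$ is persistent if and only if there are polytopes $K(q)\subseteq K_0(q)$ with at most eight vertices each, not all empty, such that $K\subseteq\Phi(K)$.
This is a first-order sentence over the reals, and so it is decidable~\cite{T51}.
\end{proof}

\subsection{Predictions of width three}
A two-counter machine has three kinds of instructions: increment a counter, test a counter for zero and decrement it otherwise, and halt.
It is undecidable whether such a machine halts from empty counters~\cite{M67}.

\begin{lemma}\label{lem:three}
Let $k\ge4$.
From a two-counter machine $M$ one can construct a nonempty, prefix-free, transient regular set $L$ of width three, all of whose words begin with $o_1$, such that $L$ supports a fair process if and only if $M$ does not halt.
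\end{lemma}
\begin{proof}
\emph{The program.}
We use one register and no guards, and represent the counters $(i,j)$ by $x=2^{-i}3^{-j}$.
The set $\mathcal A$ consists of three loops.
For $p\in\{2,3\}$, the loop $Z_p$ repeatedly chooses between stopping and $x\leftarrow px$.
The loop $Z$ repeatedly chooses among stopping, $x\leftarrow2x$, and $x\leftarrow3x$.
Register values in a run are bounded, so a loop entered with $x>0$ must stop.
Thus $Z_p$ has a run from $x>0$ exactly when $x$ is a nonnegative power of $1/p$, and $Z$ has one exactly when $x$ represents a pair of nonnegative counters.

Consider the counter with prime $p$, and let $p'$ be the other prime.
An increment becomes $x\leftarrow x/p$.
A test becomes a choice between two options.
The option ``nonzero'' executes $x\leftarrow px$.
The option ``zero'' forks off $Z_{p'}$ and executes $x\leftarrow x$.
Each of these assignments is followed by five forks to $Z$, and halting becomes an empty choice.
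The program is audited, and a wrong option is rejected by $Z$ or $Z_{p'}$.
So it has a run from $x=1$ if and only if $M$ does not halt, and in that case $0<x\le1$ throughout the run.

\emph{The automaton.}
Two register skiers hold the point $(x,y)$ in their means $(x/16,y/16)$.
At the start, the two skiers arrive and a coin is tossed.
On $-$, both are settled with mean $-1/16$ and the word ends.
On $+$, the program starts, and fairness forces the point $(1,1)$.
A choice is made by signals, and an empty choice has no accepted continuation.
A fork is a coin.
A stop settles both skiers with mean $1/16$ and ends the word.

Assignments are built from the following \emph{exchange}, which has a rational parameter $\gamma\in[0,1]$.
Let the register skiers be $\mathsf A$ and $\mathsf B$, with means $a$ and $b$.
A third skier $\mathsf C$ arrives, and then the sign of $\mathsf A$ is revealed.
If it is $+1$, a skier $\mathsf A'$ arrives.
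Next the sign of $\mathsf C$ is revealed.
Three cases are allowed:
\[
\begin{array}{cc|l|c}
\mathsf A&\mathsf C&\text{continuation}&\text{probability}\\\hline
-&-&\text{settle $\mathsf B$ with mean $0$, and end}&(1-a)/2\\
+&-&\text{settle $\mathsf A'$ with mean $-\gamma$ and $\mathsf B$ with mean $0$, and end}&a/2\\
+&+&\text{continue with register skiers $\mathsf A'$ and $\mathsf B$}&1/2
\end{array}
\]
In a fair process the probabilities are forced, because $\mathsf C$ has mean $0$ and $\mathsf A$ has mean $a$.
Let $a'$ and $b'$ be the means of $\mathsf A'$ and $\mathsf B$ in the last case.
Fairness of $\mathsf A'$ gives $a'/2-\gamma a/2=0$, and averaging for $\mathsf B$ gives $b=b'/2$.
So the exchange maps $(a,b)$ to $(\gamma a,2b)$.
Following it by an exchange with the roles swapped and parameter $\gamma'$ gives $(2\gamma a,2\gamma'b)$.
We implement $x\leftarrow\alpha x$, where $\alpha\le3$, by four such pairs.
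The first three have $\gamma=\gamma'=1$, and the last has $\gamma=\alpha/16$ and $\gamma'=\alpha^2/16$.
The result is $(\alpha a,\alpha^2b)$, as required.

Let $L$ be the accepted set.
It is nonempty and prefix-free, and at most three skiers are ever pending.
Lemma~\ref{lem:marked}, with the skiers $\mathsf C$ and the settling coins marked, shows that $L$ is transient.

\emph{Correctness.}
Given a fair process on $L$, take the prefixes of positive probability at which an instruction begins, each with $16$ times its pair of means.
By the above they form a lifted run with root $(1,1)$.
Lemma~\ref{lem:rigid} yields a run, so $M$ does not halt.
Conversely, given a run, send the signals that it prescribes and use the probabilities in the table.
Within an assignment each intended mean starts in $[0,1/16]$, is doubled four times, and is otherwise multiplied by factors in $[0,1]$.
So it stays in $[0,1]$, and the table is a valid distribution.
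Each exchange ends the word with probability $1/2$, so the expected length is finite and the process is fair.
\end{proof}

The lemma makes an exact question undecidable.
We now amplify it to a gap that is almost the whole unit interval.

\begin{thm}\label{thm:three}
Fix $k\ge4$ and $\epsilon>0$.
From a two-counter machine $M$ one can construct a regular prediction of width three such that $\delta^*=0$ if $M$ does not halt, and $\delta^*>1-\epsilon$ if $M$ halts.
\end{thm}
\begin{proof}
Choose $t\ge1$ with $(t+1)2^{-t}<\epsilon$ and put $\zeta=(o_2{-_2})^t$.
Let $\Theta=L^+\zeta$, where $L^+$ is the set of concatenations of one or more words of the set $L$ from Lemma~\ref{lem:three}.

If $M$ does not halt, concatenating independent samples of a fair process on $L$ gives windows of every length.
So $\Theta$ is persistent and $\delta^*=0$.

Suppose that $M$ halts.
By Theorem~\ref{thm:fair}(b) with $\delta=0$, some algorithm has consistency $c<4/3$ on $L$.
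Since $L$ is prefix-free, the algorithm can be restarted after each factor, which gives consistency at most $c$ on $L^+$.
By Theorem~\ref{thm:fair}(a), $L^+$ is transient.
Removing the last $2t$ letters from a window of $\Theta$ gives a window of $L^+$, so $\Theta$ is transient too.

Let $\mu$ be any fair process.
For $w\in L^+$, let $F_w$ be the event $wo_2\preceq I$.
These events are disjoint, because $L$ is prefix-free and its words begin with $o_1$.
Fairness gives $\mu(w\zeta)\le2^{-t}\mu(F_w)$.
Also $\OPT(w\zeta)=\OPT(w)+t\le(t+1)\OPT(I)$ for all $I\in F_w$.
Summing over $w$ yields $\hat\mu(\Theta)\le(t+1)2^{-t}$, and~\eqref{eq:critical} completes the proof.
\end{proof}

\section{A characterization of prediction accuracies}\label{sec:universal}
For classical ski rental with intervals, the critical region is a rational polyhedron~\cite[Theorem~5]{YK26}.
With simultaneous skiers we obtain the following description instead.
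A set $C\subseteq H_n$ is \emph{upward closed} if $\bm\delta\in C$ and $\bm\delta\le\bm\delta'\in H_n$ imply $\bm\delta'\in C$.

\begin{thm}\label{thm:main}
For every $n$ there is a number $k$ such that, for ski rental with $k$ lockers and any $C\subseteq H_n$, the following are equivalent.
\begin{enumerate}
\item[(i)] $C=\mathcal C(\bm\Theta,\Lambda)$ for some nonempty regular sets $\Theta_1\subseteq\dots\subseteq\Theta_n\subseteq\Lambda$.
\item[(ii)] $C$ is convex, upward closed, and effectively closed.
\end{enumerate}
\end{thm}

We first show that (i) implies (ii).
The optimal DRCR is concave, non-decreasing, and at most $4/3$, so $C$ is convex and upward closed.
By Theorem~\ref{thm:approx}, we can enumerate the rational $\bm\delta\in H_n$ and $\rho>0$ for which the optimal DRCR at $\bm\delta$ is less than $4/3-\rho$.
By the Lipschitz bound, the balls with these centers and radii miss $C$ and cover $H_n\setminus C$.
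The complement of $H_n$ is also an enumerable union of balls, so $C$ is effectively closed.

The rest of this section proves the converse.
Let $\Delta$ be the simplex of distributions on $[n+1]$.
The formula $D(p)_i=p_{i+1}+\dots+p_{n+1}$ defines an affine bijection $D\colon\Delta\to H_n$.
Given $C$ as in (ii), put $P=D^{-1}(C)$.
We construct a transient regular set $\Lambda$ whose words carry labels in $[n+1]$, such that the label distributions under $\hat\mu$, for fair processes $\mu$ on $\Lambda$, are exactly the points of $P$.
The process will choose the digits of a point of $\Delta$ one at a time, while side branches check that the digits so far are compatible with $P$.

\subsection{The program}
Let $\theta=2^{-7}$, and let $N$ be the least power of two with $N\ge(n+1)/\theta$.
The set of \emph{digits} is $\Gamma=\Delta\cap\frac1N\mathbb Z^{n+1}$.
We use $m=\lceil\log_2|\Gamma|\rceil+2$ registers, all initially zero, and all guards lie in $[0,1]^m$.

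Each register is a stack of bits~\cite{SS95}.
Pushing $b$ is $x_i\leftarrow(x_i+2b+1)/4$.
Popping $b$ is the inverse map, with guard $x_i\in[(2b+1)/4,(2b+2)/4]$.
Emptiness is tested by the identity map with guard $x_i=0$.
These three guards are disjoint.

A \emph{round} is a choice among at most $2^m$ assignments, followed by the chosen assignment and then a fixed number of forks.
There are three kinds of rounds.
\begin{itemize}
\item An \emph{audit round} chooses $b\in\{0,1\}^m$ and executes $x\leftarrow2x-b$ with guard $b/2+[0,1/2]^m$. It has no forks and repeats forever. These instructions form $\mathcal A$, and they have a run from every $x\in[0,1]^m$.
\item A \emph{main round} chooses a digit and pushes its binary code onto the first $m-2$ stacks, one bit on each. It then forks off five audits and one checker, and repeats. The program starts with a main round.
\item A \emph{checker round} performs one step of a deterministic stack machine, and then forks off five audits. Halting is an empty choice.
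\end{itemize}
The program is audited.
The checker forked off in main round $t$ can read the digits $\lambda_1,\dots,\lambda_t$ and use the last two stacks as a Turing tape.
It has a run exactly when it does not halt.
We specify what it computes in Section~\ref{sec:finish}.

\subsection{The automaton}
There are $s=2m+1$ register skiers and $k=2^m+2s$ lockers.
A point $(x,y)$ is held in the vector of means
\[
\Enc(x,y)=\frac12\mathbf 1+\frac1{200m}\Bigl(x,\ y,\ -\sum_i(x_i+y_i)\Bigr).
\]
This is an affine bijection onto the hyperplane of vectors with sum $s/2$.
The last skier is there to make the expected contribution of the register skiers to $\OPT$ independent of the register values.
For every assignment of the program and every $\xi\in[0,1]^{2m}$, the coordinates of $\varphi(\xi)$ have absolute value at most $49$.
So both $\Enc(\xi)$ and $\Enc(\varphi(\xi))$ lie in $[0,1]^s$.

A round is implemented as follows.
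\begin{enumerate}
\item $s$ new skiers arrive. The locker of the first one indicates the chosen assignment, with guard $R$ and lifted map $\varphi$.
\item A coin is tossed.
\item On $+$, all old register skiers must have sign $+1$, revealed in a fixed order, and the new skiers replace them. The forks follow. Each is a coin whose outcome $-$ leads to the side branch.
\item On $-$, $2m$ signals select a vertex $\xi$ of $R\times[0,1]^m$, one coordinate each. The old skiers are settled with means $2\Enc(\xi)-\mathbf 1$ and the new ones with means $-\Enc(\varphi(\xi))$. The word is then labeled and ends.
\end{enumerate}
In the very first round there are no old skiers, and $\xi=0$ regardless of the signals.

For labeling, the automaton remembers the last digit $\lambda$ chosen in a main round.
It tosses $\log_2N$ pairs of coins and records the product of the two signs in each pair.
Among the $N$ possible records, $N\lambda(i)$ give label $i$.
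In a fair process the record is uniform, and the signs of these coins have expectation zero given the record.
Hence, conditionally on the word before labeling,
\begin{equation}\label{eq:label}
\E[\OPT\cdot\mathbf 1_{\text{label}=i}]=\lambda(i)\,\E[\OPT].
\end{equation}
Let $\Lambda$ be the accepted set, and let $\Theta_i$ consist of its words with label at most $i$.
These sets are regular, and they are nonempty because a word can end in the first round with any label.
Lemma~\ref{lem:marked}, with the coins of step~2 and the settling coins marked, shows that $\Lambda$ is transient.

\begin{lemma}\label{lem:simulate}
For a fair process on $\Lambda$, the prefixes of positive probability at which instructions begin, with the points encoded by their register means, form a lifted run with root $(0,0)$.
Conversely, for every run there is a fair process on $\Lambda$ that makes the choices of this run.
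\end{lemma}
\begin{proof}
We regard an assignment as beginning just after the arrival of the first new skier.
Condition on such a prefix, and let $\bar\xi$ be the expectation of $\xi$ given that the coin of step~2 shows $-$.
Then $\bar\xi\in R\times[0,1]^m$, and the means of the old skiers are
\[
\tfrac12\mathbf 1+\tfrac12\bigl(2\Enc(\bar\xi)-\mathbf 1\bigr)=\Enc(\bar\xi).
\]
The remaining arrivals of step~1 are forced, so all new skiers have mean zero before the coin.
After $-$ their means are $-\Enc(\varphi(\bar\xi))$, so after $+$ they are $\Enc(\varphi(\bar\xi))$.
This is the rule for assignments.
The rules for choices and forks are the law of total expectation.
In particular, every vector of register means is an average of vectors at assignments, and so lies in the range of $\Enc$.
The first choice and its assignments are given the point $(0,0)$.

Conversely, follow the choices of a run.
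When its registers hold $x$, use the signals of step~4 to select a random vertex with expectation $(x,(x_i^2)_i)$, which is possible because $x\in R$.
The same identities show that the intended means are martingales.
Each round ends the word with probability $1/2$, so the expected length is finite.
\end{proof}

\subsection{The distribution of labels}
\begin{lemma}\label{lem:weights}
There is a computable sequence of positive rationals $\omega_t$ with $\sum_t\omega_t=1$ and $\omega_{t+1}\ge\theta\omega_t$, which depends on $n$ but not on the checker, with the following property.
Every fair process $\mu$ on $\Lambda$ induces a law $\nu$ on digit sequences $(\lambda_t)_{t\ge1}$, and the label distribution under $\hat\mu$ is $\E_\nu[\sum_t\omega_t\lambda_t]$.
A finite digit sequence has positive probability under $\nu$ exactly when $\mu$ chooses it with positive probability.
\end{lemma}
\begin{proof}
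To pass from one main round to the next, seven coins must show $+$, which has probability $\theta$.
All other letters on the way are determined by the digits.
So $\lambda_1,\dots,\lambda_t$ determine the prefix $u$ that ends with the choice of $\lambda_t$.
The numbers $\nu(\lambda_1,\dots,\lambda_t)=\Pr_\mu[u\preceq I]/\theta^{t-1}$ are consistent and define $\nu$.

Condition on $u$.
Let $\kappa_t$ be the expectation of $\OPT$ times the indicator that main round $t$ is the last one.
We claim that $\kappa_t$ depends only on $t$ and $n$.
For $j\in[7]$, the first $-$ among the seven coins is the $j$th with probability $2^{-j}$.
Given this event, we split the skiers into three groups.
\begin{itemize}
\item The skiers whose signs are already revealed. Their number and their signs depend only on $t$ and $j$.
\item The pending skiers. Their number is fixed, and their means sum to $-s/2$ if $j=1$ and to $s/2$ otherwise.
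\item The skiers who arrive later. By fairness, they contribute $3/2$ times their expected number. This number is a rational that can be computed without knowing the checker or the process, since all rounds of one kind have the same shape, every coin is unbiased, and every settlement uses two coins in expectation.
\end{itemize}
A skier of sign $\sigma$ contributes $(3+\sigma)/2$, so the claim follows.

For $t\ge2$, passing from $t$ to $t+1$ only adds a fixed collection of skiers to the first group.
Passing from $1$ to $2$ also only adds skiers, including the old register skiers and the coins that settle them.
Hence $\kappa_t$ is positive and non-decreasing, and it is an arithmetic progression for $t\ge2$.
Put $\omega_t=\theta^{t-1}\kappa_t/\sum_j\theta^{j-1}\kappa_j$.
By~\eqref{eq:label},
\[
\E_\mu[\OPT\cdot\mathbf 1_{\text{label}=i}]=\sum_t\theta^{t-1}\kappa_t\,\E_\nu[\lambda_t(i)],
\]
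and dividing by $\E_\mu[\OPT]$ proves the lemma.
\end{proof}

The weights decay slowly enough for the digits to represent every point.
Let $W_t=\sum_{j\ge t}\omega_j$.

\begin{lemma}\label{lem:digits}
Every $p\in\Delta$ equals $\sum_t\omega_t\lambda_t$ for some sequence of digits.
\end{lemma}
\begin{proof}
We have $W_{t+1}\ge\theta W_t$, and so $\omega_t\le(1-\theta)W_t$.
Suppose that $p=\sum_{j<t}\omega_j\lambda_j+W_t\,p'$ with $p'\in\Delta$, as holds for $t=1$.
Since
\[
\sum_{i=1}^{n+1}\left\lfloor\frac{Np'_i}{1-\theta}\right\rfloor\ge N+N\theta-(n+1)\ge N,
\]
there is a digit $\lambda_t$ with $(1-\theta)\lambda_t\le p'$ in every coordinate.
Then $W_tp'-\omega_t\lambda_t$ is nonnegative and has sum $W_{t+1}$, so the induction continues.
Finally, $W_t\to0$.
\end{proof}

\subsection{Proof of the characterization}\label{sec:finish}
\begin{proof}[Proof that (ii) implies (i) in Theorem~\ref{thm:main}]
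The weights do not depend on the checker, so we may use them to define it.
On input $\lambda_1,\dots,\lambda_t$, the checker forms the rational simplex
\[
S_t=\sum_{j\le t}\omega_j\lambda_j+W_{t+1}\Delta.
\]
It enumerates the balls that make up the complement of $C$, and halts as soon as those listed so far cover $D(S_t)$.
This test is decidable~\cite{T51}.
By compactness, the checker halts if and only if $S_t\cap P=\emptyset$.

Let $\mu$ be a fair process on $\Lambda$.
By Lemmas~\ref{lem:rigid} and~\ref{lem:simulate}, the checker has a run on every finite digit sequence of positive probability.
So $\nu$-almost surely, every $S_t$ meets $P$.
These simplices shrink to the point $\sum_t\omega_t\lambda_t$, which therefore lies in the closed set $P$.
As $P$ is also convex, Lemma~\ref{lem:weights} shows that the label distribution under $\hat\mu$ lies in $P$.

Conversely, let $p\in P$, and expand it by Lemma~\ref{lem:digits}.
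Every $S_t$ contains $p$, so no checker halts, and the program has a run with these digits.
By Lemmas~\ref{lem:simulate} and~\ref{lem:weights}, there is a fair process $\mu$ on $\Lambda$ whose label distribution under $\hat\mu$ is $p$.

If the label distribution is $p$, then $\hat\mu(\Theta_i)=1-D(p)_i$.
Apply Theorem~\ref{thm:fair}(b) to the profile $((\bm\Theta,\Lambda),(\bm\delta,0))$, whose outermost set is transient.
It shows that $\bm\delta\in\mathcal C(\bm\Theta,\Lambda)$ if and only if $D(p)\le\bm\delta$ for some $p\in P$.
Since $C=D(P)$ is upward closed, this is equivalent to $\bm\delta\in C$.
\end{proof}

An interval $[\delta^*,1]$ is effectively closed exactly when $\delta^*$ is lower semicomputable.
The case $n=1$ therefore reads as follows.

\begin{cor}
There is a fixed number of lockers for which the critical accuracies of regular pairs $\Theta\subseteq\Lambda$ are exactly the lower semicomputable numbers in $[0,1]$.
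In particular, one such pair has as its critical accuracy Chaitin's halting probability $\Omega$~\cite{C75}, which is uncomputable.
\end{cor}

The certain prediction cannot be dropped from this statement.
When $\Lambda=\I$, Lemma~\ref{lem:transient} shows that each individual $\delta^*$ is a computable number, even though by Theorem~\ref{thm:three} no algorithm approximates it from the automaton.

\section{Conclusion}
Being able to compute near-optimal algorithms by linear programming does not suffice for computing the critical accuracy.
For ski rental with a regular prediction, the approach of~\cite{YK26} extends to two simultaneous skiers, and no method works for three.
For hierarchical predictions, the only constraints on the critical region are convexity, monotonicity, and effective closedness.

Our predictions are built to simulate machines, and the results concern whether an improvement exists, however small it is.
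An improvement by a prescribed margin can still be distinguished from no improvement by Theorem~\ref{thm:approx}.
Accuracy requirements for predictors should therefore be stated with such a margin.

We have not optimized the number of lockers in Theorem~\ref{thm:main}, and we do not know whether one number suffices for all $n$.
It is also open whether the critical accuracy is computable for paging when the prediction is an access graph.

\appendix
\section{Deferred proofs}
\subsection{Proof of Theorem~\ref{thm:approx}}\label{app:approx}
\begin{proof}
Every algorithm, together with its consistencies, gives a feasible solution of the LP.
This proves the first inequality.

For the second, take an optimal solution $(z,c)$ for length $T+2|Q|$.
For each reachable state $q$, fix a shortest word $w_q$ that reaches it; for the initial state this is the empty word.
Cut the input into blocks of $T$ letters, of which the last may be shorter.
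On a block $v$ that starts in state $q$, the new algorithm acts as $z$ does on $v$ after the history $w_q$.

Let $I\in\Theta_i$, where $i\in[n+1]$.
If $|I|\le T$, the ratio is at most $c_i$.
Otherwise there are at most $2|I|/T$ blocks.
For a block $v$ starting in $q$, choose $w'$ with $|w'|\le|Q|$ such that $I_v=w_qvw'$ ends in the same state as $I$.
Then $I_v\in\Theta_i$ and $|I_v|\le T+2|Q|$, so $z$ has ratio at most $c_i$ on $I_v$.

Let $\ALG_v$ and $\OPT_v$ be the costs in $I$ of the skiers who arrive in $v$.
A skier with both letters in $v$ has the same costs in $I$ and in $I_v$.
At most $|Q|$ other skiers arrive in $v$, and $I_v$ has at most $2|Q|$ skiers with a letter outside $v$.
Each skier costs at most $3$ online and at most $2$ offline.
Since $c_i\le2$,
\[
\ALG_v\le c_i\OPT(I_v)+3|Q|\le c_i(\OPT_v+4|Q|)+3|Q|\le c_i\OPT_v+11|Q|.
\]
Summing over the blocks and using $|I|\le2\OPT(I)$ bounds the ratio on $I$ by $c_i+44|Q|/T$.
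The theorem follows from~\eqref{eq:combination}.
\end{proof}

\end{document}
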